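\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Independence of the Principal Curvatures of DNNs' Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The curvatures of the decision boundary of a deep neural network (DNN) can be written in terms of network parameters. We ask which equations these curvatures can be made to satisfy. For sigmoid, tanh and softplus networks of any depth and width, with arbitrary real parameters, we prove that the nonzero principal curvatures are functionally independent on every piece of the decision boundary. Hence no piece has constant nonzero Gaussian curvature, every piece of constant mean curvature lies in a hyperplane, and the only Weingarten decision surfaces in 3D are developable. We then treat equations that involve position or derivatives of curvature, and show that a piece which is algebraic, Willmore, or a soliton of mean curvature flow lies in a hyperplane. The results also cover residual, LSTM and GRU networks. In contrast, three arctan neurons produce an exact circle.
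\end{abstract}

\section{Introduction}

The curvature of decision boundaries is used to measure the expressiveness of DNNs and to regularize them against adversarial attacks. Liu and Shen \cite{LiuShen} expressed this curvature in terms of network parameters, and found parameters that make the boundary flat or developable. They named constant curvature as a further design goal. In their experiment, a tanh network separates two concentric spheres by a sphere-like surface.

Developability and constant curvature are two examples of an equation $\Phi(k_1,\dots,k_{d-1})=0$ among the principal curvatures. Minimal surfaces, tubes and surfaces of revolution also satisfy such equations. This suggests a general question: \emph{which curvature equations can a decision boundary satisfy exactly, at least on a small piece?} Approximation theory does not decide this, since networks come arbitrarily close to all of these surfaces. Nor is it enough to study generic parameters, since a designer is free to choose special ones.

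We answer the question for the three activation functions named in \cite{LiuShen}: sigmoid, tanh and softplus. Some principal curvatures may vanish identically, and no other relation among them is possible. Our contributions are the following, and none of them restricts the depth, width or parameters.
\begin{itemize}
\item In any input dimension, the nonzero principal curvatures of a piece of decision boundary are functionally independent (Theorem \ref{thm:main}). On a compact decision boundary they form a local coordinate system almost everywhere.
\item An algebraic differential equation that holds on a piece of decision boundary also holds on its translates along some hyperplane (Theorem \ref{thm:position}). So no curved algebraic hypersurface is a decision boundary, even locally.
\item We give an obstruction for translation-invariant equations of any order (Theorem \ref{thm:linear}). Together with the previous result, it excludes curved Willmore surfaces and all curved solitons of mean curvature flow.
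\end{itemize}

The reason behind these results is seen far from the origin. There, in a suitable cone, a network is a linear function plus a series of decaying exponentials, and the principal curvatures of its level sets decay at independent rates. The difficulty is that a decision boundary may be compact and never reach this region. We overcome it by making the given piece a leaf of a local foliation, all of whose leaves satisfy the same polynomial identities among curvatures. This foliation can be expanded formally at infinity.

Section \ref{sec:related} discusses related work, and section \ref{sec:prelim} fixes the model and notation. Section \ref{sec:curv} treats relations among principal curvatures, and section \ref{sec:pde} treats more general equations. Section \ref{sec:examples} shows by examples that the hypotheses matter. The proofs are collected in section \ref{sec:proofs}, and we close with open problems.

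\subsection{Related work}\label{sec:related}
Curvatures of decision boundaries are studied in relation to depth in \cite{Poole} and to robustness in \cite{Moosavi,Paiton}. \cite{LiuShen} gives sufficient conditions for vanishing curvature. \cite{Bianchini,Lezeau} use Pfaffian functions to bound Betti numbers of decision regions and volumes of tubes around decision boundaries. \cite{Filom} derives algebraic differential equations that certain architectures force on network functions.

The closest work is \cite{Seo}. It considers graphs of one-hidden-layer networks on $\R^2$ with pairwise non-parallel weights in isotropic geometry, where the principal curvatures are the Hessian eigenvalues. For every analytic non-polynomial activation, it shows that the trace of the Hessian is not constant and, for two neurons, that the trace and determinant are functionally independent. It also studies developable graphs. We allow fewer activations, but treat Euclidean curvatures of implicit hypersurfaces at every depth, width and dimension. Proposition \ref{prop:hessian} gives the corresponding statement for Hessians. In a similar spirit, \cite{Borgard} shows that harmonic exponential terms are polynomials, and \cite{Barbosa} classifies regular algebraic surfaces of nonzero constant mean curvature.

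For one-hidden-layer sigmoid networks, the absence of curved algebraic boundaries follows readily from the Ax--Schanuel theorem \cite{Ax}, which \cite{Marcotte} applies to hypersurfaces arising from attention networks. We do not use that theorem. Our induction along a tower of exponentials is in the tradition of Liouville's theory \cite{Rosenlicht}. Reading off leading terms in a field of generalized series is standard in tropical geometry \cite{Maclagan} and asymptotic differential algebra \cite{ADH}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Deep neural networks}
Let $d\ge2$ be the input dimension, $\sigma(t)=1/(1+e^{-t})$ the sigmoid and $\zeta(t)=\log(1+e^t)$ the softplus. A \emph{network} is a sequence of functions on $\R^d$ of the form
\begin{equation}\label{eq:net}
z_j(\x)=\mathbf{w}_j\cdot\x+p_j\bigl(\sigma(z_1),\dots,\sigma(z_{j-1})\bigr)+\sum_{i<j}v_{ji}\,\zeta(z_i),\qquad j=1,\dots,N,
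\end{equation}
where $\mathbf{w}_j\in\R^d$, $v_{ji}\in\R$ and the $p_j$ are real polynomials. Its output is $f=z_N$, and its decision boundary is $\{f=0\}$. We assume $f\not\equiv0$.

Since $\tanh t=2\sigma(2t)-1$, affine $p_j$ already give all feed-forward networks with sigmoid, tanh or softplus units of any sharpness, with or without skip connections. Polynomial $p_j$ also give LSTM and GRU classifiers on input sequences of fixed length. With several classes, $f$ is a difference of two logits.

A \emph{patch} is a connected, oriented, real analytic hypersurface $S\subset\{f=0\}$. It may be arbitrarily small, and $\nabla f$ may vanish on it. A patch is \emph{flat} if it lies in a hyperplane.

Analyticity is no real restriction. Given an open piece of a $C^1$ hypersurface in $\{f=0\}$, some partial derivative $g$ of $f$, of order $\ge0$, vanishes on the piece while $\nabla g$ does not vanish identically on it. So patches cover a dense open subset of any such hypersurface.

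\subsection{Differential geometry of hypersurfaces}
Let $\n$ be the unit normal of $S$, let $P=I-\n\n^T$, and let $\delta=(\delta_1,\dots,\delta_d)^T=P\nabla$ be the tangential gradient. We write $\delta^k\n$ for the tensor with entries $\delta_{i_1}\cdots\delta_{i_k}n_i$. The Laplace--Beltrami operator is $\Delta=\sum_i\delta_i\delta_i$.

The shape operator $A=(\delta_jn_i)_{i,j}$ is a symmetric matrix. Its eigenvalues are $0$, for the eigenvector $\n$, and the principal curvatures $k_1,\dots,k_{d-1}$. Their $m$th elementary symmetric function $e_m$ is the sum of the principal $m\times m$ minors of $A$. Thus $H=e_1$ is the mean curvature, $2e_2$ is the scalar curvature, and $K=e_{d-1}$ is the Gaussian (Gauss--Kronecker) curvature. The \emph{rank} of $S$ is the maximum rank of $A$ on $S$. It is zero exactly when $S$ is flat.

A surface in $\R^3$ is \emph{developable} if $K\equiv0$. It is a \emph{Weingarten surface} if $\mathrm{d}H\wedge\mathrm{d}K\equiv0$, that is, if its principal curvatures are functionally dependent.

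\subsection{Hahn series and differential fields}\label{sec:hahn}
An orthonormal basis $\mathbf{b}_1,\dots,\mathbf{b}_d$ orders the group $\R^d$ lexicographically: $\gamma>0$ if the first nonzero number among $\gamma\cdot\mathbf{b}_1,\dots,\gamma\cdot\mathbf{b}_d$ is positive. The \emph{Hahn field} $\cH$ consists of the formal sums
\[
g=\sum_{\gamma\in\R^d}c_\gamma T^\gamma,\qquad c_\gamma\in\mathbb{C},
\]
whose support $\{\gamma:c_\gamma\ne0\}$ is well ordered. The least element of the support is the valuation $\val g$, and $\val0=\infty$. We write $o(T^\gamma)$ for a series, or a tensor of series, of valuation greater than $\gamma$.

Series of positive valuation can be substituted into any formal power series \cite{Neumann}. Since $\R^d$ is divisible, $\cH$ is algebraically closed \cite{MacLane}.

We think of $T^\gamma$ as $e^{\gamma\cdot\x}$ and put $\nabla g=\sum c_\gamma T^\gamma\gamma\in\cH^d$. The components of $\nabla$ are commuting derivations that do not lower valuations, and
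\begin{equation}\label{eq:logder}
\nabla g/g=\val g+o(1)\qquad(g\neq0).
\end{equation}
The Euclidean inner product is extended bilinearly to $\cH^d$ and its exterior powers, and $|\mathbf{y}|^2$ means $\mathbf{y}\cdot\mathbf{y}$.

We also use the \emph{Kolchin--Ostrowski theorem} \cite{Kolchin}. Let $\cK\subset\cM$ be fields of characteristic zero, with finitely many commuting derivations of $\cM$ that preserve $\cK$. Suppose both fields have the same constants. If $y_1,\dots,y_r\in\cM$ have all their first derivatives in $\cK$ and are algebraically dependent over $\cK$, then a nontrivial linear combination of them with constant coefficients lies in $\cK$.

\section{Relations among principal curvatures of decision boundaries}\label{sec:curv}
We state the result first for curves and surfaces, and then for any input dimension. Throughout, $S$ is a patch of an arbitrary network \eqref{eq:net}.

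\subsection{2D and 3D input space}
\begin{thm}\label{thm:low}
a) In 2D input space, a patch of constant curvature lies in a line.\\
b) In 3D input space, a patch is a Weingarten surface if and only if it is developable.
\end{thm}

Thus a decision surface contains no open piece of a sphere, a pseudosphere or a catenoid. It contains no piece of a non-developable surface of revolution, helicoidal surface or tube, whatever the generating curve. The class \eqref{eq:net} is closed under affine changes of the input, so the affine images of these surfaces are excluded too. Developable decision surfaces do exist \cite{LiuShen}, so the exception in b) is needed.

\subsection{General case: higher-dimensional input space}
\begin{thm}\label{thm:main}
Let $S$ be a patch of rank $\rho$. On a dense open subset of $S$ of full measure, exactly $\rho$ principal curvatures are nonzero, they are distinct, and their differentials are linearly independent.
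\end{thm}

The nonzero principal curvatures therefore sweep out a set with nonempty interior in $\R^\rho$, however small the patch is.

\begin{cor}\label{cor:const}
a) If $e_m$ is constant on a patch, where $1\le m\le d-1$, then $e_m=0$ and the rank is less than $m$. In particular, constant Gaussian curvature is zero, and a patch of constant mean curvature is flat. A patch of constant scalar curvature has zero Riemann curvature tensor.\\
b) On a compact patch, $(k_1,\dots,k_{d-1})$ is a local coordinate system near almost every point.
\end{cor}

For a compact boundary of even dimension, the Gauss--Bonnet--Chern integrand used in \cite{LiuShen} is a multiple of $K$. By b), it is not constant on any open subset.

\subsection{Eigenvalues of the input Hessian}
A simpler form of the same proof applies to the notion of curvature used in \cite{Seo}.

\begin{prop}\label{prop:hessian}
Let $\rho$ be the maximum rank of $\nabla^2f$ on $\R^d$. On a dense open subset of $\R^d$, the Hessian has $\rho$ distinct nonzero eigenvalues, and their differentials are linearly independent.
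\end{prop}

\section{Equations involving position or derivatives of curvature}\label{sec:pde}
Many geometric equations have the form
\begin{equation}\label{eq:pde}
E(\x,\n,\delta\n,\dots,\delta^k\n)=0,
\end{equation}
where $E$ is a real polynomial. We give two obstructions to solving them by decision boundaries.

\subsection{Equations involving position}
\begin{thm}\label{thm:position}
For every patch $S$ there is a unit vector $\beta$, with $\beta\cdot\n\not\equiv0$, such that every equation \eqref{eq:pde} satisfied by $S$ is satisfied by all the translates $S+\mathbf{a}$ with $\mathbf{a}\perp\beta$.
\end{thm}

\begin{cor}\label{cor:alg}
a) A patch on which a nonzero polynomial in $\x$ vanishes is flat.\\
b) Let two classes have nondegenerate Gaussian distributions, and suppose that the log posterior odds is an irreducible quadratic polynomial taking both signs. Then no network \eqref{eq:net} attains the Bayes risk.
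\end{cor}

For example, b) applies to the equally likely classes $\mathcal{N}(0,I)$ and $\mathcal{N}(0,4I)$.

\subsection{Translation-invariant equations of any order}
\begin{thm}\label{thm:linear}
Let $S$ be a patch that is not flat, and let $\mathbf{b}\in\R^d$. There are a unit vector $\beta\in\R^d$ and a vector $\alpha\in\R^d$, with $\alpha\cdot\mathbf{b}\ge0$ and $\tau:=\alpha-(\alpha\cdot\beta)\beta\ne0$, that have the following property. If a real polynomial $E$ satisfies $E(\n,\delta\n,\dots,\delta^k\n)=0$ on $S$, then
\begin{equation}\label{eq:lin}
E\bigl(\beta+\varepsilon\tau,\ \varepsilon\tau^{\otimes2},\ \dots,\ \varepsilon\tau^{\otimes(k+1)}\bigr)=O(\varepsilon^2)\qquad(\varepsilon\to0).
\end{equation}
\end{thm}

Geometrically, the hyperplane $\beta\cdot\x=0$ must solve the equation, and the linearization at this hyperplane must have the real exponential solution $e^{\tau\cdot\x}$.

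\begin{cor}\label{cor:pde}
A patch is flat if it satisfies one of the following equations.\\
a) $\Delta^mH=\Theta$, where $m\ge0$ and $\Theta$ is a polynomial in $\n,\delta\n,\delta^2\n,\dots$ whose monomials all have degree at least two in the derivatives of $\n$.\\
b) $H=\n\cdot\x+c$, where $c\in\R$.\\
c) $H=\n\cdot(\lambda\x+M\x+\mathbf{v})$, where $\lambda\in\R$, $M^T=-M$ and $\mathbf{v}\in\R^d$.
\end{cor}

Case a) includes the Willmore equation $\Delta H=H(2K-H^2/2)$ in $\R^3$. Case b) describes the critical points of Gaussian surface area at fixed Gaussian volume. Case c) describes all solitons of mean curvature flow: shrinking, expanding, translating, rotating, and their combinations.

\section{Examples}\label{sec:examples}

\subsection{The activation function matters}
The function $\arctan$ is analytic, bounded and strictly increasing, so it meets the standing assumptions of \cite{LiuShen}. Let $\mathbf{u}_1,\mathbf{u}_2,\mathbf{u}_3\in\R^2$ be unit vectors at mutual angles $2\pi/3$. Put $y_i=1+\mathbf{u}_i\cdot\x$ and $\theta(\x)=\sum_i\arctan y_i$. From $\sum y_i=3$ and $\sum y_i^2=3+\frac32|\x|^2$ we get
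\[
\cos\theta\,\prod_i\sqrt{1+y_i^2}=1-y_1y_2-y_2y_3-y_3y_1=\tfrac34|\x|^2-2 .
\]
Since $|\theta|<3\pi/2$ and $\theta(0)=3\pi/4$, the decision boundary $\theta=\pi/2$ is exactly the circle $|\x|^2=8/3$. So Theorem \ref{thm:low} and Corollary \ref{cor:alg} fail for three arctan neurons.

\subsection{The metric matters}
The softplus network $f(x,y,z)=\zeta(2y)-\zeta(2x)+x-y-z$ has the decision boundary $z=\log\cosh y-\log\cosh x$. This is the Scherk-type surface of \cite{Kobayashi}. It satisfies
\[
(1-z_y^2)z_{xx}+2z_xz_yz_{xy}+(1-z_x^2)z_{yy}=0,
\]
the equation of zero mean curvature for the Lorentzian metric $\mathrm{d}x^2+\mathrm{d}y^2-\mathrm{d}z^2$. So the positivity of the Euclidean metric is essential in Corollary \ref{cor:const}.

\subsection{There is no approximation gap}
Choose $b$ with $\sigma''(b)\ne0$. The usual finite-difference networks
\[
f_\varepsilon(\x)=\sum_{i=1}^d\frac{\sigma(b+\varepsilon x_i)+\sigma(b-\varepsilon x_i)-2\sigma(b)}{\varepsilon^2\sigma''(b)}-1
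\]
converge to $|\x|^2-1$ as $\varepsilon\to0$, locally uniformly with all derivatives. Thus the sphere is a smooth limit of patches of networks with $2d$ neurons, although no network of any size produces a piece of it.

\section{Proofs}\label{sec:proofs}
Fix a network \eqref{eq:net} and any lexicographic order on $\R^d$. Put $t_j=e^{z_j}$. Let $\cF_j=\R(t_1,\dots,t_j)$, a subfield of the fraction field of the real analytic functions on $\R^d$, with $\cF_0=\R$. We have $\sigma(z_i)=t_i/(1+t_i)$, $\sigma'=\sigma(1-\sigma)$ and $\zeta'=\sigma$. Induction on $j$ therefore gives
\begin{equation}\label{eq:tower}
\nabla t_j/t_j=\nabla z_j\in\cF_{j-1}^{\,d}.
\end{equation}
In particular, each $\cF_j$ is closed under partial derivatives.

\subsection{Expansion of networks at infinity}
\begin{lemma}\label{lem:expand}
There is an $\R$-linear field embedding $g\mapsto\hat g$ of $\cF_N$ into $\cH$ that commutes with $\nabla$.
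\end{lemma}

\begin{proof}
Call a real analytic function $g$ on $\R^d$ \emph{expandable} if there are vectors $\gamma_1,\dots,\gamma_m>0$, a number $\varepsilon>0$ and a real power series $G$, convergent on the polydisc of radius $\varepsilon$, such that
\[
g(\x)=G(e^{\gamma_1\cdot\x},\dots,e^{\gamma_m\cdot\x})\quad\text{whenever all }e^{\gamma_i\cdot\x}<\varepsilon .
\]
The open cone $C=\{\xi:\gamma_i\cdot\xi<0\text{ for all }i\}$ is nonempty, since it contains $-\sum_ks^k\mathbf{b}_k$ for small $s>0$. So this identity holds on a nonempty open set. Put $\hat g=G(T^{\gamma_1},\dots,T^{\gamma_m})=\sum c_\gamma T^\gamma$. On that open set, $g=\sum c_\gamma e^{\gamma\cdot\x}$ with absolute convergence.

We claim that $g=0$ if and only if $\hat g=0$. If $\hat g=0$, then $g=0$ by analytic continuation. If $\hat g\ne0$, choose $\xi\in C$ such that $\gamma\mapsto\gamma\cdot\xi$ is injective on the countable monoid generated by the $\gamma_i$. Only finitely many of these numbers exceed any given bound. The nonzero term with the largest $\gamma\cdot\xi$ therefore dominates $g(r\xi)$ as $r\to\infty$, and $g\ne0$.

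Any two representations can be written with a common list of exponents. By the claim, $\hat g$ depends only on $g$. The expandable functions thus form a ring closed under partial derivatives, and $g\mapsto\hat g$ is an injective homomorphism commuting with $\nabla$. It extends to the fraction field. Also, $\Phi\circ g$ is expandable whenever $\Phi$ is analytic on an open interval containing $g(\R^d)$ and $G(0)$.

We show by induction that $z_j=\ell_j\cdot\x+g_j$ with $\ell_j\in\R^d$ and $g_j$ expandable. Suppose $z_i$ has this form.
\begin{itemize}
\item If $\ell_i=0$, then $\sigma(z_i)$ and $\zeta(z_i)$ are expandable.
\item If $\ell_i>0$, then $t_i=e^{\ell_i\cdot\x}e^{g_i}$ is positive and expandable, with constant term zero. So $\sigma(z_i)=t_i/(1+t_i)$ and $\zeta(z_i)=\log(1+t_i)$ are expandable.
\item If $\ell_i<0$, apply the previous case to $-z_i$, and use $\sigma(z_i)=1-\sigma(-z_i)$ and $\zeta(z_i)=z_i+\zeta(-z_i)$.
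\end{itemize}
In each case $\sigma(z_i)$ is expandable, and $\zeta(z_i)$ is linear plus expandable. By \eqref{eq:net} this completes the induction. Hence every $t_j=e^{\ell_j\cdot\x}e^{g_j}$ is a quotient of expandable functions.
\end{proof}

\subsection{Transfer from a patch to infinity}
Let $S$ be a patch and $p\in S$. Let $\cR_p$ be the ring of quotients $g/h$, where $g,h$ are germs at $p$ of real analytic functions on $\R^d$ and $h|_S\not\equiv0$. It is an integral domain closed under partial derivatives. Restriction is a homomorphism from $\cR_p$ to the field $\cM_p$ of real meromorphic germs on $S$ at $p$. \emph{It is therefore injective on every subfield of $\cR_p$.}

\begin{lemma}\label{lem:transfer}
There are a point $p\in S$, a field $\cL$ with $\R\subset\cL\subset\cR_p$ that is closed under partial derivatives, and an $\R$-linear field embedding $\iota:\cL\to\cH$ commuting with $\nabla$, such that the following hold.\\
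a) Near $p$, the unit normal of $S$ is the restriction of a vector $\n\in\cL^d$ with $|\n|^2=1$.\\
b) $\iota(\n)=h(\beta+\nabla u)$, where $\beta\in\R^d$ is a unit vector, and $h,u\in\cH$ satisfy $h=1+o(1)$ and $u=o(1)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the first relation on $S$.} The nonzero function $t_N-1$ vanishes on $S$. Let $j\ge1$ be the least index for which $\R[t_1,\dots,t_j]$ contains a nonzero function vanishing on $S$. Put $\cF=\cF_{j-1}$. By the minimality of $j$ and the identity theorem on $S$, we have $\cF\subset\cR_p$ for every $p\in S$.

The function $t_j$ is transcendental over $\cF$. Otherwise $\cF[t_j]$ would be a subfield of $\cR_p$, and restriction would be injective on it. On the other hand, the polynomials $Q\in\cF[X]$ with $Q(t_j)|_S=0$ form a nonzero prime ideal. Let $Q$ be a generator, scaled to have coefficients in $\R[t_1,\dots,t_{j-1}]$. It is irreducible over $\cF$. Its derivative $Q'$ with respect to $X$ is nonzero and has smaller degree, so $Q'(t_j)|_S\not\equiv0$.

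\textbf{Step 2: the foliation.} Choose $p\in S$ at which $Q'(t_j)\neq0$. The implicit function theorem gives an analytic function $\varphi$ on a neighborhood of $p$ in $\R^d$ with $Q(\varphi)=0$ and $\varphi(p)=t_j(p)>0$. By its uniqueness statement, $\varphi=t_j$ on $S$ near $p$. The ring $\cF[\varphi]\subset\cR_p$ is a field. Differentiating $Q(\varphi)=0$ shows that it is closed under partial derivatives. By \eqref{eq:tower},
\[
\omega:=\nabla\log(t_j/\varphi)=\nabla z_j-\nabla\varphi/\varphi\ \in\ \cF[\varphi]^d .
\]
This vector field is normal to $S$, because $\log(t_j/\varphi)$ vanishes there. It is nonzero, since otherwise $t_j=\varphi$ near $p$ and $t_j$ would be algebraic over $\cF$.

Since $\omega$ is real, $q=|\omega|^2$ is a nonzero element of the field $\cF[\varphi]$. Hence $q|_S\not\equiv0$. Replace $p$ by a nearby point of $S$ at which $q>0$; everything above remains valid there. Put $\cL=\cF[\varphi,\sqrt q]\subset\cR_p$. This is a finite field extension of $\cF$, closed under partial derivatives. With the appropriate sign, $\n=\pm\omega/\sqrt q$ satisfies a).

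\textbf{Step 3: the expansion.} Since $\cH$ is algebraically closed, the embedding of $\cF$ from Lemma \ref{lem:expand} extends to an embedding $\iota$ of $\cL$. The maps $\iota\circ\partial_i$ and $\partial_i\circ\iota$ are derivations from $\cL$ to $\cH$ that agree on $\cF$. They agree on $\cL$, because the extension is algebraic and the characteristic is zero. Consequently
\[
0\ne\iota(\omega)=\nabla\psi/\psi,\qquad\text{where }\psi=\hat t_j/\iota(\varphi)\in\cH .
\]
So $\psi$ is not constant. Delete its $T^0$ term, and write the remaining series as $cT^\beta(1+g)$, where $c\ne0$, $\beta\in\R^d\setminus\{0\}$ and $g=o(1)$. With $u=\log(1+g)=o(1)$, we obtain
\[
\nabla\psi=cT^\beta(1+g)(\beta+\nabla u).
\]
Thus $\iota(\n)=h(\beta+\nabla u)$ for some $h\in\cH$. From $|\n|^2=1$ we get $h=\pm|\beta|^{-1}+o(1)$. Multiplying $\beta$ and $u$ by $\pm|\beta|^{-1}$, and dividing $h$ by the same number, gives b).
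\end{proof}

From now on we identify $\cL$ with $\iota(\cL)$. The operator $\delta=(I-\n\n^T)\nabla$ acts on $\cL$ and on $\cH$, and it restricts to the tangential gradient on $S$. Since $S$ is connected and analytic, we obtain the following principle.
\begin{quote}
\textbf{Transfer.} A real polynomial in the entries of $\n,\delta\n,\delta^2\n,\dots$ vanishes identically on $S$ if and only if it is zero in $\cH$.
\end{quote}

Write $\eta=\beta+\nabla u$ and $u=\sum_{\gamma\in\Gamma}c_\gamma T^\gamma$, where $\Gamma$ is the support of $u$. All elements of $\Gamma$ are positive. Define successively
\begin{equation}\label{eq:greedy}
\alpha_i=\min\bigl(\Gamma\setminus\spn(\beta,\alpha_1,\dots,\alpha_{i-1})\bigr),
\end{equation}
as long as this set is nonempty. We obtain $\alpha_1,\dots,\alpha_r$ with $0\le r\le d-1$. The vectors $\beta,\alpha_1,\dots,\alpha_r$ are linearly independent, and their span contains $\Gamma$.

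\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}
We compute in $\cH$. Let $D\n=(\partial_jn_i)_{i,j}$. Differentiating $|\n|^2=1$ gives $\n^TD\n=0$, so $A=(D\n)P=P(D\n)P$. Since $\n=h\eta$ and $P\eta=0$,
\[
A=hP(\nabla^2u)P=h\sum_{\gamma\in\Gamma}c_\gamma T^\gamma(P\gamma)(P\gamma)^T .
\]
We apply the Cauchy--Binet formula, which extends to Hahn sums by multilinearity. Together with the identity $|P\gamma_1\wedge\dots\wedge P\gamma_m|^2=|\n\wedge\gamma_1\wedge\dots\wedge\gamma_m|^2$, it gives
\begin{equation}\label{eq:cb}
e_m=h^{m+2}\sum_{\gamma_1<\dots<\gamma_m}c_{\gamma_1}\cdots c_{\gamma_m}\,T^{\gamma_1+\dots+\gamma_m}\,|\eta\wedge\gamma_1\wedge\dots\wedge\gamma_m|^2 ,
\end{equation}
where the $\gamma_i$ run over $\Gamma$. All vectors in the wedge product lie in a subspace of $\cH^d$ of dimension $r+1$. Hence $e_m=0$ for $m>r$. We claim that
\begin{equation}\label{eq:val}
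\val e_m=\mu_m:=\alpha_1+\dots+\alpha_m\qquad(1\le m\le r).
\end{equation}
The terms of \eqref{eq:cb} are of two kinds.

\textbf{a)} Suppose $\gamma_1,\dots,\gamma_m$ are linearly independent modulo $\beta$. Then $\gamma_i\ge\alpha_i$ for each $i$. Indeed, if $\gamma_i<\alpha_i$, then \eqref{eq:greedy} puts all of $\gamma_1,\dots,\gamma_i$ in $\spn(\beta,\alpha_1,\dots,\alpha_{i-1})$, which is impossible. Moreover $|\beta\wedge\gamma_1\wedge\dots\wedge\gamma_m|^2>0$, because these vectors are real. So the term has valuation exactly $\gamma_1+\dots+\gamma_m$. This is at least $\mu_m$, with equality only for $(\gamma_1,\dots,\gamma_m)=(\alpha_1,\dots,\alpha_m)$.

\textbf{b)} Suppose $\beta\wedge\gamma_1\wedge\dots\wedge\gamma_m=0$. Then
\[
\eta\wedge\gamma_1\wedge\dots\wedge\gamma_m=\sum_{\gamma\in\Gamma}c_\gamma T^\gamma\,\gamma\wedge\gamma_1\wedge\dots\wedge\gamma_m .
\]
If this is nonzero, its valuation is some $\gamma_0\in\Gamma$ for which $\gamma_0,\gamma_1,\dots,\gamma_m$ are linearly independent. Some $m$ of these $m+1$ vectors are independent modulo $\beta$, and by a) their sum is at least $\mu_m$. The remaining vector is positive. So the term has valuation at least $2\gamma_0+\gamma_1+\dots+\gamma_m>\mu_m$.

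Exactly one term therefore has the least valuation $\mu_m$, which proves \eqref{eq:val}. By transfer, $e_m\equiv0$ on $S$ for $m>r$, and $e_m\not\equiv0$ for $m\le r$. Since $A$ is real symmetric on $S$, this gives $r=\rho$. If $\rho=0$ there is nothing more to prove.

By \eqref{eq:logder} and \eqref{eq:val}, $\nabla e_m=e_m(\mu_m+o(1))$. Also, $\delta e_m$ and $\nabla e_m$ differ by a multiple of $\n$. Hence
\begin{equation}\label{eq:jac}
\n\wedge\delta e_1\wedge\dots\wedge\delta e_\rho=e_1\cdots e_\rho\,\bigl(\beta\wedge\alpha_1\wedge\dots\wedge\alpha_\rho+o(1)\bigr)\ne0 .
\end{equation}
By transfer, the analytic form $\mathrm{d}e_1\wedge\dots\wedge\mathrm{d}e_\rho$ is not identically zero on $S$. The image of $(e_1,\dots,e_\rho)$ then contains an open subset of $\R^\rho$. So the discriminant of
\[
X^\rho-e_1X^{\rho-1}+\dots+(-1)^\rho e_\rho
\]
is not identically zero either. Remove from $S$ the zeros of this discriminant, of $e_\rho$ and of the form. These are closed sets of measure zero. On the remaining set, the roots $k_1<\dots<k_\rho$ are the nonzero principal curvatures, and they are analytic. Their differentials are independent because those of their symmetric functions are. \qed

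\subsection{Proofs of Theorem \ref{thm:low} and Corollary \ref{cor:const}}
If $m\le\rho$, then $e_m$ is not constant, by \eqref{eq:jac}. So a constant $e_m$ has $m>\rho$ and vanishes. For $m=1$ the patch is flat. For $m=2$ its rank is at most one, and the Gauss equation shows that its curvature tensor vanishes. This proves part a) of both statements.

A patch in $\R^3$ with $K\not\equiv0$ has rank two, so $\mathrm{d}H\wedge\mathrm{d}K\not\equiv0$ by \eqref{eq:jac}. The converse in Theorem \ref{thm:low} b) is trivial.

On a compact patch, all principal curvatures are nonzero at a point farthest from the origin. So the rank is $d-1$, and Theorem \ref{thm:main} gives Corollary \ref{cor:const} b). \qed

\subsection{Proof of Proposition \ref{prop:hessian}}
By the proof of Lemma \ref{lem:expand}, $f$ is linear plus expandable. Its Hessian thus has an expansion $\sum_{\gamma\in\Gamma'}c'_\gamma T^\gamma\gamma\gamma^T$ with all $\gamma>0$ and $c'_\gamma\ne0$. Let $e'_m$ be the sum of its principal $m\times m$ minors. The Cauchy--Binet formula gives
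\[
e'_m=\sum_{\gamma_1<\dots<\gamma_m}c'_{\gamma_1}\cdots c'_{\gamma_m}\,T^{\gamma_1+\dots+\gamma_m}\,|\gamma_1\wedge\dots\wedge\gamma_m|^2 .
\]
Choose $\alpha'_1,\dots,\alpha'_{r'}\in\Gamma'$ as in \eqref{eq:greedy}, omitting $\beta$. Only linearly independent tuples contribute to the sum. The argument of case a) in subsection \ref{sec:proofmain} gives $\val e'_m=\alpha'_1+\dots+\alpha'_m$ for $m\le r'$, and $e'_m=0$ for $m>r'$. Since the expansion is injective, $r'=\rho$. By \eqref{eq:logder}, $\nabla e'_1\wedge\dots\wedge\nabla e'_\rho\ne0$. The discriminant argument at the end of subsection \ref{sec:proofmain} now applies on $\R^d$. \qed

\subsection{Proof of Theorem \ref{thm:position}}
Take $\beta$ from Lemma \ref{lem:transfer}. Then $\beta\cdot\n=1+o(1)$, so $\beta\cdot\n\not\equiv0$ on $S$. Let $\cK\subset\cM_p$ be the restriction of $\cL$ to $S$, and consider the vector space
\[
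U=\{\mathbf{a}\in\R^d:(\mathbf{a}\cdot\x)|_S\in\cK\}.
\]
We first show that $U\subset\R\beta$. Suppose $\mathbf{a}\cdot\x=g$ on $S$, with $g\in\cL$. Then $(\mathbf{a}-\nabla g)\wedge\n$ vanishes on $S$. Its entries lie in $\cL$, so it is zero in $\cL$. Thus
\[
\mathbf{a}\wedge(\beta+\nabla u)=\nabla g\wedge\beta+\nabla g\wedge\nabla u\qquad\text{in }\cH .
\]
We compare coefficients of $T^0$. On the left we get $\mathbf{a}\wedge\beta$, since a gradient has no $T^0$ term. On the right, $\nabla g\wedge\beta$ contributes nothing, and every contribution of $\nabla g\wedge\nabla u$ is a multiple of $(-\gamma)\wedge\gamma=0$. Hence $\mathbf{a}\wedge\beta=0$.

Renumber the coordinates so that $n_d(p)\ne0$. Then $x_1,\dots,x_{d-1}$ are local coordinates on $S$. The corresponding derivations of $\cM_p$ are the restrictions of $\partial_i-(n_i/n_d)\partial_d$. They commute, preserve $\cK$, map linear functions into $\cK$, and have field of constants $\R$. So the Kolchin--Ostrowski theorem applies to linear functions on $S$.

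Take orthonormal linear coordinates $y_1,\dots,y_d$ with $y_d=\beta\cdot\x$. If $U=0$, their restrictions are algebraically independent over $\cK$. If $U=\R\beta$, then $y_d|_S\in\cK$, and the restrictions of $y_1,\dots,y_{d-1}$ are algebraically independent over $\cK$. In both cases, $y_1,\dots,y_{d-1}$ are algebraically independent on $S$ over $\cK(y_d)$.

The left side of \eqref{eq:pde} is a polynomial in $y_1,\dots,y_{d-1}$ with coefficients in $\cK(y_d)$. If it vanishes on $S$, all these coefficients vanish. It then remains zero when constants are added to $y_1,\dots,y_{d-1}$. This gives $E(\x+\mathbf{a},\n,\dots,\delta^k\n)=0$ near $p$ for all $\mathbf{a}\perp\beta$, and hence on all of $S$. \qed

\subsection{Proof of Corollary \ref{cor:alg}}
\textbf{a)} By Theorem \ref{thm:position}, the polynomial vanishes on $S+\beta^\perp$. This set has nonempty interior unless $\beta^\perp$ is tangent to $S$ everywhere. So $\n=\pm\beta$, and $S$ is flat.

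\textbf{b)} Let $q$ be the log posterior odds. A network attaining the Bayes risk has $\operatorname{sign}f=\operatorname{sign}q$ almost everywhere, so $fq\ge0$ everywhere. On a segment joining points where $q$ has opposite signs, the quadratic $q$ has a simple zero. Near this zero, $\{q=0\}$ is an analytic hypersurface across which $q$ changes sign, so $f$ vanishes on it. By a), it lies in a hyperplane. Then $q$ has a linear factor, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:linear}}
If $\mathbf{b}\ne0$, choose the lexicographic order with $\mathbf{b}_1=\mathbf{b}/|\mathbf{b}|$. Otherwise choose any order. Take $\beta$ from Lemma \ref{lem:transfer}. Since $S$ is not flat, $r=\rho\ge1$, and we put $\alpha=\alpha_1$. Then $\alpha>0$ gives $\alpha\cdot\mathbf{b}\ge0$, and $\alpha\notin\R\beta$ gives $\tau\ne0$.

All elements of $\Gamma$ below $\alpha$ are multiples of $\beta$. Factoring out the component of $\eta$ along $\beta$, we get $\n=h_1(\beta+\mathbf{y})$, where
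\[
h_1=1+o(1),\qquad \mathbf{y}\cdot\beta=0,\qquad \mathbf{y}=c_\alpha T^\alpha\tau+o(T^\alpha).
\]
The equation $h_1^2(1+|\mathbf{y}|^2)=1$ gives $h_1=1+o(T^\alpha)$. The operator $\delta$ kills constants, does not lower valuations, and satisfies $\delta T^\alpha=T^\alpha P\alpha=T^\alpha\tau+o(T^\alpha)$. Therefore
\[
\n=\beta+c_\alpha T^\alpha\tau+o(T^\alpha),\qquad\delta^i\n=c_\alpha T^\alpha\tau^{\otimes(i+1)}+o(T^\alpha)\quad(i\ge1).
\]
Write the left side of \eqref{eq:lin} as $E_0+E_1\varepsilon+O(\varepsilon^2)$. Transfer and Taylor expansion give
\[
0=E(\n,\delta\n,\dots,\delta^k\n)=E_0+E_1c_\alpha T^\alpha+o(T^\alpha).
\]
Hence $E_0=E_1=0$. \qed

\subsection{Proof of Corollary \ref{cor:pde}}
Suppose that $S$ is not flat.

\textbf{a)} The quantity $\Delta^mH$ is a linear function of $\delta^{2m+1}\n$, and its value at $\tau^{\otimes(2m+2)}$ is $|\tau|^{2m+2}$. The term $\Theta$ contributes $O(\varepsilon^2)$ to \eqref{eq:lin}. So Theorem \ref{thm:linear} gives $|\tau|^{2m+2}=0$, a contradiction.

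\textbf{b)} By Theorem \ref{thm:position}, $\n\cdot\mathbf{a}=0$ for all $\mathbf{a}\perp\beta$. So $\n=\pm\beta$, a contradiction.

\textbf{c)} Put $B=\lambda I+M$. By Theorem \ref{thm:position}, $\n\cdot B\mathbf{a}=0$ for all $\mathbf{a}\perp\beta$. So $B^T\n=g\beta$ for an analytic function $g$ on $S$. If $\lambda\ne0$, then $B$ is invertible and $\n$ has a constant direction, a contradiction.

If $\lambda=0$, then $g\,(\beta\cdot\n)=\n\cdot M^T\n=0$. Since $\beta\cdot\n\not\equiv0$, we get $g=0$. Thus $M^T\n=0$, and the equation reduces to $H=\n\cdot\mathbf{v}$. Apply Theorem \ref{thm:linear} with $\mathbf{b}=-\mathbf{v}$, and let $\beta,\alpha,\tau$ now denote the vectors it provides. Equation \eqref{eq:lin} reads
\[
\varepsilon|\tau|^2-\mathbf{v}\cdot\beta-\varepsilon\,\mathbf{v}\cdot\tau=O(\varepsilon^2).
\]
Hence $\mathbf{v}\cdot\beta=0$ and $0<|\tau|^2=\mathbf{v}\cdot\tau=\mathbf{v}\cdot\alpha\le0$, a contradiction. \qed

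\section{Conclusion and future work}
For sigmoid, tanh and softplus networks, we have shown that the vanishing of principal curvatures is the only relation among them that can hold on a piece of a decision boundary. The goal of constant nonzero curvature raised in \cite{LiuShen} can therefore be approached but never attained with these activations, whatever the size of the network. Curved algebraic hypersurfaces, Willmore surfaces and solitons of mean curvature flow cannot occur either.

Two questions remain open. The first concerns SiLU and GELU networks. Their derivatives contain the input coordinates as factors, so Lemma \ref{lem:expand} does not apply, and we do not know whether Theorem \ref{thm:main} holds for them. The second is to characterize the activation functions that, like arctan, can produce a curved decision boundary of constant curvature.

\end{document}
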